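# Low-degree polynomials cannot exploit the weight distribution of a wide quadratic network

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network with quadratic activation, input dimension $d$ and width $r\asymp d$ can be learned from $n\asymp d^2$ examples. When its weights are Gaussian, the Bayes-optimal test error is known. When they follow another law, for instance when they are binary, a much smaller error can be statistically achievable. Efficient algorithms are believed to be unable to benefit from this, but the evidence so far consists of replica calculations and simulations.

We prove this hardness prediction in the low-degree model. For every centered sub-Gaussian weight distribution, and every input distribution whose norm has a bounded eighth moment, no polynomial of degree $o(d^{1/15})$ in the labels beats the Bayes error of a Gaussian teacher given $o(d^2)$ additional examples. The result follows from a universality theorem that holds for arbitrary linear measurements of the Gram matrix of the weights, with arbitrary additive noise. Once $2d$ numbers are revealed, the low-degree error is the same for all weight distributions, up to a factor $1+o(1)$. For binary teachers, we deduce a statistical-computational gap at every sufficiently small value of $n/d^2$. The proof uses an almost orthonormal basis, obtained by expanding an exponential family in its mean parameters.

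## 1 Introduction

Teacher-student models with width proportional to the dimension are among the few tractable settings in which a network has many features to learn and about as many examples as parameters. The best understood case is the quadratic activation. Let $W\in\mathbb R^{d\times r}$ have independent entries with law $\nu$, of mean zero and variance one. Write $w^{(1)},\dots,w^{(r)}$ for its columns and $S=WW^\top$. The teacher is

$$
f_W(x)=\frac1{\sqrt{2r}}\sum_{l=1}^r\Big[(w^{(l)}\cdot x)^2-\|x\|^2\Big]=\frac{x^\top(S-rI)x}{\sqrt{2r}}, \tag{1}
$$

and the student receives $n$ noisy evaluations of $f_W$.

For Gaussian weights and inputs, Maillard et al. [13] derived the limit of the Bayes-optimal test error when $r/d\to\kappa$ and $n/d^2\to\alpha$. They also gave a message passing algorithm, GAMP-RIE, designed to reach it. Xu et al. [24] then put these asymptotics on a rigorous footing. Both works rely on the rotational invariance of $S$, which fails for non-Gaussian weights.

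For general weights, Barbier et al. [2] predict two phases. In the *universal* phase, the optimal error does not depend on $\nu$. In the *specialization* phase, the optimal student aligns with the individual neurons and achieves a smaller error, which does depend on $\nu$. They suggest that this second solution is hard to find. This leaves the following question.

> Can an efficient learner use the non-Gaussianity of the weights to beat the Bayes error of a Gaussian teacher?

We answer it negatively for low-degree (LD) polynomials. Failure of all polynomials of degree much larger than $\log d$ is a standard form of evidence for computational hardness [10, 20, 23]. Our bounds reach degrees polynomial in $d$.

**Our contributions.**

1. *Universality* (Theorem 4.1). Consider any linear measurements of $S$, corrupted by any independent additive noise, and reveal the sum and the sum of squares of each row of $W$. Then the best degree-$D$ error for estimating a linear functional of $S$ is independent of $\nu$, up to a factor $1+o(1)$, as soon as $r\gg D^5d^{2/3}$. For laws with zero third moment, $r\gg D^5\sqrt d$ suffices. The measurements need not be random or invariant under any group.
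2. *Hardness of specialization* (Theorem 4.2). In the network model, a degree-$D$ learner with $n$ examples does no better than the Bayes-optimal learner of a Gaussian teacher with $n+o(d^2)$ examples. Only the degree in the labels is restricted. The dependence on the inputs is arbitrary.
3. *A statistical-computational gap* (Theorem 4.3). For binary weights, Gaussian inputs and $0<\alpha<\min(\kappa,1)^2/2$, the Bayes error vanishes with the noise level, whereas the LD error stays above a positive constant.

**Outline of the technique.** The error to be bounded is neither trivial nor zero, and it has no explicit form for general inputs. We therefore never compute it. Instead, we convert any polynomial estimator for one weight distribution into an equally good estimator for another.

Keeping the same polynomial does not work, since $\mathbb E[P(S)^2]$ can depend strongly on $\nu$. The conversion has two steps.

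1. We tilt the law of a neuron by the exponential of a quadratic function, and expand the likelihood ratio in the *mean parameters* of the tilt. The coefficients are polynomials indexed by graphs. They form an almost orthonormal basis under the law of the teacher.
2. We pair each tilt of $\nu$ with a tilt of $\nu'$ that has the same off-diagonal *natural parameters*. This defines a linear map on polynomials. It preserves the property of being a function of given linear measurements, and it is almost a contraction.

In both steps, the dangerous terms come from graphs with nodes of degree two, whose contribution is of order one when $r\asymp d$. They cancel exactly. To second order, integrating out one coordinate of a neuron only changes the quadratic tilt on the other coordinates, and the off-diagonal part of this change does not depend on $\nu$.

### 1.1 Related literature

**Wide networks.** Besides [2, 13, 24], several works analyze particular algorithms. Nguyen, Lu and Sen [17] prove universality results for approximate message passing in rank-one quadratic sensing. Defilippis et al. [8] exhibit a specialization gap for message passing in multi-index models, where the width diverges after the dimension. Zhou, Barbier and Goldt [26] study the onset of specialization under online SGD. In the last two works, the neurons are identified through the higher Hermite components of the activation. In (1), only the weight distribution can identify them. We know of no earlier LD lower bound at the level of the Gaussian Bayes error for model (1) with non-Gaussian weights.

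**Matrix denoising.** The closest earlier work concerns the direct observation of $S$ in additive noise. Semerjian [21] conjectured that the error of constant-degree polynomials is then independent of $\nu$, and supported this by calculations up to degree three. Barbier et al. [1] showed that universality fails for unrestricted estimators, and conjectured that beating the spectral estimator is hard. Denoising is one instance of the measurement model of Theorem 4.1.

**Orthogonal expansions for LD estimation.** General methods for LD lower bounds in estimation are developed in [20, 22]. Nearly orthogonal polynomials indexed by graphs appear in [15]. The technique of working with a basis that is almost orthonormal under the planted law is due to Carpentier, Giancola, Giraud and Verzelen [5], who obtain such a basis for random graphs by centering connected components. For Gaussian mixtures, Carpentier and Verzelen [6] add corrections that neutralize nodes of degree two. These two works show that LD estimators are essentially no better than a constant, whereas we need to compare two nontrivial errors.

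Differentiating a likelihood in its mean parameter is Morris's construction of orthogonal polynomials for families with quadratic variance [16]. Expansions in correlations rather than couplings are also familiar in physics, where they are known to remove reducible diagrams [7, 11]. Lemma 6.1 is a cancellation of this kind.

### 1.2 Organization of the paper

Section 2 defines the two estimation problems. Section 3 constructs the basis and states its almost orthonormality, from which Section 4 derives the main results. Section 5 collects notation for the proof of almost orthonormality, given in Section 6. Extensions and limitations are discussed in Section 7. The remaining proofs are in the appendices.

## 2 Setting

A *prior* is a sub-Gaussian law on $\mathbb R$ with mean zero and variance one. We write $\gamma$ for the standard Gaussian prior, and $\mathbb E_\nu$ for the expectation when $W$ has i.i.d. entries of law $\nu$. Throughout, $d,r\ge2$ and $D\ge1$. When comparing two priors $\nu$ and $\nu'$, we set

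$$
\beta=\begin{cases}1/2&\text{if both have zero third moment,}\\ 2/3&\text{otherwise,}\end{cases}
\qquad
\delta=\Big(\frac{D^5d^{\beta}}{r}\Big)^{1/2}. \tag{2}
$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the priors and may change from line to line. The *side information* is the vector

$$
Z=\Big(\sum_{l=1}^rW_{il},\ \sum_{l=1}^rW_{il}^2\Big)_{i\le d}\in\mathbb R^{2d}.
$$

### 2.1 Linear measurements

Fix symmetric matrices $A_0,\dots,A_n$. Let $(\xi_0,\dots,\xi_n)$ be a random vector with an arbitrary law, independent of $W$, and set

$$
y_\mu=\operatorname{Tr}(A_\mu S)+\xi_\mu,\qquad \mu=0,\dots,n. \tag{3}
$$

The goal is to estimate $y_0$ from $y=(y_1,\dots,y_n)$ and $Z$. The LD error is

$$
\mathrm{MMSE}^{\le D}_\nu=\inf_{\deg F\le D}\mathbb E_\nu\big[(F(y,Z)-y_0)^2\big].
$$

Some side information is necessary for universality. For instance, $S_{11}$ is deterministic for binary weights and random for Gaussian ones.

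### 2.2 Learning a quadratic network

Let $x_0,x_1,x_2,\dots$ be i.i.d. vectors in $\mathbb R^d$, independent of $W$, with $\mathbb E\|x_0\|^8\le B$. The standard example is $\mathcal N(0,I/d)$. The labels are $y_\mu=f_W(x_\mu)+\sigma\eta_\mu$, where the $\eta_\mu$ are independent standard Gaussian variables.

A learner maps $(x_\mu,y_\mu)_{1\le\mu\le n}$ and the test point $x_0$ to a prediction $\hat f$. Its risk is $\mathbb E_\nu[(\hat f-f_W(x_0))^2]$. We consider three optimal risks:

- $\mathcal R_\nu(n)$ is the infimum over all learners.
- $\mathcal R^Z_\nu(n)$ is the infimum over learners that also observe $Z$.
- $\mathcal R^{\le D}_\nu(n)$ is the infimum over polynomials of degree at most $D$ in $y_1,\dots,y_n$, whose coefficients are arbitrary measurable functions of $x_0,\dots,x_n$.

Already for $D=1$, the last class contains kernel ridge regression with any kernel.

## 3 Almost orthonormal polynomials

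### 3.1 Basis for one prior

**Sufficient statistics.** Let $\nu_3$ and $\nu_4$ be the third and fourth moments of $\nu$. Its orthonormal polynomial of degree two is

$$
h(t)=\frac{t^2-\nu_3t-1}{(\nu_4-\nu_3^2-1)^{1/2}}.
$$

For $w\in\mathbb R^d$, define

$$
\tau_{ij}(w)=w_iw_j\quad(i<j),\qquad \tau_i(w)=w_i,\qquad \tau_{ii}(w)=h(w_i).
$$

We call these three kinds of indices *edges*, *half-edges* and *loops*, and we identify $ij$ with $ji$. If $\nu$ is supported on two points, then $t^2=\nu_3t+1$ on its support, and we omit the loops.

Write $\mathcal E_0$ for the set of edges, $\mathcal E_1$ for the set of other indices, and $\mathcal E=\mathcal E_0\cup\mathcal E_1$. The family $\tau=(\tau_e)_{e\in\mathcal E}$ is centered and orthonormal in $L^2(\nu^{\otimes d})$. Together with the constants, it spans the polynomials of degree at most two in this space.

Let $T=\sum_{l}\tau(w^{(l)})$. Then $T_{\mathcal E_0}=(S_{ij})_{i<j}$, and almost surely each of $T_{\mathcal E_1}$ and $Z$ is an affine function of the other.

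**Mean parameters.** For small $\lambda\in\mathbb C^{\mathcal E}$, define

$$
K(\lambda)=\log\mathbb E\,e^{\lambda\cdot\tau},\qquad \rho_\lambda=e^{\lambda\cdot\tau-K(\lambda)},\qquad m(\lambda)=\mathbb E[\tau\rho_\lambda].
$$

Here the dot product is bilinear and the expectations are over $w\sim\nu^{\otimes d}$. For $\mathcal F\subset\mathcal E$, let $H_{\mathcal F}(\lambda)$ be the vector with coordinates $\lambda_e$ for $e\in\mathcal F$ and $m_e(\lambda)$ for $e\notin\mathcal F$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *There is $c_0>0$, depending on $\nu$ but not on $d$, such that the following holds on the Euclidean ball $\|\lambda\|\le c_0$.*

1. *The map $\lambda\mapsto\rho_\lambda$ is holomorphic with values in $L^2(\nu^{\otimes d})$, and $\|\rho_\lambda-1\|_{L^2}\le1$.*
2. *For every $\mathcal F$ and all $\lambda,\tilde\lambda$ in the ball,*
$$
\|\lambda-\tilde\lambda\|\le2\,\|H_{\mathcal F}(\lambda)-H_{\mathcal F}(\tilde\lambda)\|. \tag{4}
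$$
3. *The map $H_{\mathcal F}$ has a holomorphic inverse on $\{\|v\|<c_0/2\}$. It satisfies $\|H_{\mathcal F}^{-1}(v)\|\le2\|v\|$ and $H_{\mathcal F}^{-1}(v)=v+O(\|v\|^2)$.*

In particular, $\lambda(b):=H_\emptyset^{-1}(b)$ is the tilt whose mean parameter is $b$.

**The basis.** A *template* $G$ is a multiset of elements of $\mathcal E$, with multiplicities $G_e$. We write $|G|=\sum_eG_e$, $G!=\prod_eG_e!$ and $b^G=\prod_eb_e^{G_e}$. The symbol $[b^G]$ extracts a Taylor coefficient at $b=0$. Define

$$
\Psi_G=\Big(\frac{G!}{r^{|G|}}\Big)^{1/2}[b^G]\ \prod_{l=1}^r\rho_{\lambda(b)}(w^{(l)}). \tag{5}
$$

The product equals $\exp\big(\lambda(b)\cdot T-rK(\lambda(b))\big)$. Since $\lambda(b)=b+O(\|b\|^2)$, the polynomial $\Psi_G$ is a nonzero multiple of $T^G$ plus terms of lower degree in $T$. Hence $(\Psi_G)_{|G|\le D}$ is a basis of the polynomials of degree at most $D$ in $T$.

For example, for binary weights and the path $G=\{12,23\}$, we get $\Psi_G=(S_{12}S_{23}-S_{13})/r$.

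### 3.2 Transfer to a second prior

Let $\nu'$ be another prior. We mark the corresponding objects with a prime, and take the same $c_0$ for both priors. The set $\mathcal E_0$ is common to the two.

For small $v\in\mathbb C^{\mathcal E_0}$, let $\theta(v)=(H'_{\mathcal E_0})^{-1}(v,0)$. This is the tilt of $\nu'$ that satisfies

$$
\theta(v)_e=v_e\quad(e\in\mathcal E_0),\qquad m'_e(\theta(v))=0\quad(e\in\mathcal E'_1). \tag{6}
$$

For $\|b\|<c_0/4$, put $\lambda^\star(b)=\theta\big(\lambda(b)_{\mathcal E_0}\big)$. For each template $G$ over $\mathcal E$, define

$$
\Psi^\star_G=\Big(\frac{G!}{r^{|G|}}\Big)^{1/2}[b^G]\ \prod_{l=1}^r\rho'_{\lambda^\star(b)}(w^{(l)}). \tag{7}
$$

The next theorem is proved in Section 6.

**Theorem 3.2.** *There are $c,C>0$ such that, if $\delta\le c$, every real vector $a=(a_G)_{|G|\le D}$ satisfies*

$$
(1-C\delta)\|a\|^2\le\mathbb E_\nu\Big[\Big(\sum_Ga_G\Psi_G\Big)^2\Big]\le(1+C\delta)\|a\|^2
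$$

*and*

$$
\mathbb E_{\nu'}\Big[\Big(\sum_Ga_G\Psi^\star_G\Big)^2\Big]\le(1+C\delta)\|a\|^2 .
$$

Now treat $T$ and $T'$ as formal variables. Define a linear map $\mathcal T$, from polynomials in $T$ to polynomials in $T'$, by identifying the Taylor coefficients in $\lambda$ on both sides of

$$
\mathcal T\,e^{\lambda\cdot T}=\exp\Big(\theta(\lambda_{\mathcal E_0})\cdot T'+rK(\lambda)-rK'\big(\theta(\lambda_{\mathcal E_0})\big)\Big). \tag{8}
$$

Multiplying (8) by $e^{-rK(\lambda)}$ and substituting $\lambda=\lambda(b)$ shows that $\mathcal T\Psi_G=\Psi_G^\star$. When $\delta\le c$, Theorem 3.2 therefore gives

$$
\mathbb E_{\nu'}\big[(\mathcal TP)^2\big]\le(1+C\delta)\,\mathbb E_\nu[P^2]\qquad\text{whenever }\deg P\le D. \tag{9}
$$

## 4 Main low-degree results

### 4.1 Linear measurements

**Theorem 4.1.** *For any two priors $\nu$ and $\nu'$, there are $c,C>0$ such that the following holds. If $\delta\le c$, then for every $n$, all matrices $A_0,\dots,A_n$ and every law of $(\xi_0,\dots,\xi_n)$,*

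$$
(1+C\delta)^{-1}\,\mathrm{MMSE}^{\le D}_{\nu}\ \le\ \mathrm{MMSE}^{\le D}_{\nu'}\ \le\ (1+C\delta)\,\mathrm{MMSE}^{\le D}_{\nu}.
$$

The comparison is multiplicative, so it remains informative when the errors tend to zero.

*Proof.* By symmetry, it suffices to prove the second inequality. The contribution of the diagonal of $A_\mu$ to $y_\mu$ is a linear function of $Z$. Subtracting it for $\mu=0,\dots,n$ does not change the LD error. We may therefore assume that

$$
y=\mathbf A T_{\mathcal E_0}+\xi,\qquad y_0=\mathbf a\cdot T_{\mathcal E_0}+\xi_0,
$$

for a matrix $\mathbf A$ and a vector $\mathbf a$, where $\xi=(\xi_1,\dots,\xi_n)$. We may also replace $Z$ by $T_{\mathcal E_1}$ under $\nu$, and by $T'_{\mathcal E'_1}$ under $\nu'$.

Fix the values of $\xi$ and $\xi_0$. We claim that, for every polynomial $F$ of degree at most $D$, there is a polynomial $F'$ of degree at most $D$, *not depending on $\xi$*, such that

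$$
\mathcal T\big[F(\mathbf AT_{\mathcal E_0}+\xi,\,T_{\mathcal E_1})\big]=F'(\mathbf AT'_{\mathcal E_0}+\xi,\,T'_{\mathcal E'_1}). \tag{10}
$$

The monomials in $(y,z)$ are, up to constants, the Taylor coefficients in $(p,q)$ of $e^{p\cdot y+q\cdot z}$. Apply (8) with $\lambda=(\mathbf A^\top p,q)$. By (6), the image of $e^{p\cdot\xi}e^{\lambda\cdot T}$ is

$$
\exp\Big(p\cdot(\mathbf AT'_{\mathcal E_0}+\xi)+\theta(\mathbf A^\top p)_{\mathcal E_1'}\cdot T'_{\mathcal E'_1}+rK(\lambda)-rK'\big(\theta(\mathbf A^\top p)\big)\Big).
$$

The exponent vanishes at $(p,q)=0$. So each coefficient of order $j$ is a polynomial of degree at most $j$ in $\mathbf AT'_{\mathcal E_0}+\xi$ and $T'_{\mathcal E_1'}$, with no other dependence on $\xi$. This proves (10).

Next, $K$ and $K'$ vanish to second order at the origin, and $\theta(v)=(v,0)+O(\|v\|^2)$. Hence $\mathcal T1=1$, and $\mathcal TT_e=T'_e$ for every edge $e$. It follows that $\mathcal T$ maps the residual $F-y_0$ to the residual $F'-y_0$. Apply (9) to this residual, integrate over $(\xi_0,\xi)$, and take the infimum over $F$. ∎

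### 4.2 Quadratic networks

From now on, $\nu'=\gamma$ in (2). Conditionally on the inputs, the model of Section 2.2 is of the form (3), with target $y_0=f_W(x_0)$. Revealing $Z$ can only help the learner, and an LD error is at least the corresponding Bayes error. When $\delta\le c$, Theorem 4.1 thus gives

$$
\mathcal R_\nu^{\le D}(n)\ \ge\ (1-C\delta)\,\mathcal R^Z_\gamma(n)\qquad\text{for all }n\text{ and all }\sigma\ge0. \tag{11}
$$

Appendix B shows that, for a Gaussian teacher, $Z$ is worth only a few additional examples. This leads to our main lower bound.

**Theorem 4.2.** *Let $\nu$ be a prior. There are $c,C>0$, depending only on $\nu$ and $B$, such that if $\delta\le c$, then for all $\sigma>0$ and all integers $n,L\ge1$,*

$$
\mathcal R^{\le D}_\nu(n)\ \ge\ \mathcal R_\gamma(n+L)-C\delta-C(1+\sigma^2)\sqrt{\frac dL\,\log\Big(2+\frac{(n+L)d}{\sigma^2}\Big)} .
$$

*In particular, fix $\sigma$ and $B$, and let $r\asymp d$ and $n=O(d^2)$. If $D=o(d^{1/15})$, then*

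$$
\mathcal R^{\le D}_\nu(n)\ \ge\ \mathcal R_\gamma\big(n+\lceil d^{3/2}\rceil\big)-o(1).
$$

*If $\nu$ has zero third moment, the same holds for $D=o(d^{1/10})$.*

Suppose that $\mathcal R_\gamma(\lfloor\alpha d^2\rfloor)$ converges to a function of $\alpha$. Since $\mathcal R_\gamma$ is non-increasing, this function bounds the limiting LD error from below at each of its continuity points, for every prior. For Gaussian inputs, it is the learning curve studied in [13, 24].

### 4.3 A gap for binary weights

Unrestricted learners are not subject to the bound of Theorem 4.2. The following result, proved in Appendix C, quantifies the difference.

**Theorem 4.3.** *Let $\nu$ be uniform on $\{-1,1\}$ and let $x_0\sim\mathcal N(0,I/d)$. Assume that $r/d\to\kappa\in(0,\infty)$ and $n/d^2\to\alpha$, with $0<\alpha<\min(\kappa,1)^2/2$. There are $c,C>0$, depending only on $(\alpha,\kappa)$, such that for every $\sigma\ge0$ and every $D=o(d^{1/10})$,*

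$$
\limsup_{d\to\infty}\mathcal R_\nu(n)\le C\sigma^2,\qquad \liminf_{d\to\infty}\mathcal R_\nu^{\le D}(n)\ge c .
$$

The ratio between the two errors is thus arbitrarily large at a small constant noise level. For $\kappa\ge1$, the bound $1/2$ on $\alpha$ cannot be increased. Indeed, when $\sigma=0$ and $n\ge d(d+1)/2$, solving a linear system recovers $S$, and this estimator has degree one in the labels.

## 5 Graph definitions

**Degrees.** We view a template $G$ as a multigraph on the nodes $1,\dots,d$. An edge adds one to the degree of each endpoint. A half-edge adds one to the degree of its node, and a loop adds two. We write $\deg_G(u)$ for the degree of $u$, and $V(G)$ for the set of nodes of positive degree. The degrees sum to at most $2|G|$. An ordered tuple $\mathbf e\in\mathcal E^k$ inherits these notions from its underlying multiset. Finally, set

$$
g=2/\beta\in\{3,4\}.
$$

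**One-neuron expansions.** We treat two maps at once:

$$
\Phi(b)=\rho_{\lambda(b)}\in L^2(\nu^{\otimes d})\qquad\text{and}\qquad\Phi(b)=\rho'_{\lambda^\star(b)}\in L^2(\nu'^{\otimes d}).
$$

In either case, $\Phi$ is holomorphic for $\|b\|<c_0/4$, with $\|\Phi(b)-1\|_{L^2}\le1$ and $\mathbb E\,\Phi(b)=1$. Write

$$
\Phi(b)=1+\sum_{k\ge1}\ \sum_{\mathbf e\in\mathcal E^k}b_{e_1}\cdots b_{e_k}\,\varphi_{\mathbf e}=1+\sum_{k\ge1}\Phi_k\,b^{\otimes k},
$$

where $\varphi_{\mathbf e}$ is symmetric in $e_1,\dots,e_k$. The functions $\varphi_{\mathbf e}$ are real and centered. The linear map $\Phi_k:(\mathbb R^{\mathcal E})^{\otimes k}\to L^2$ sends the coordinate tensor indexed by $\mathbf e$ to $\varphi_{\mathbf e}$.

In the first case, $\Phi_1b=b\cdot\tau$, so $\Phi_1$ is an isometry. In the second, $\Phi_1b=\sum_{e\in\mathcal E_0}b_e\tau'_e$, so $\Phi_1$ is a contraction.

**Projections.** Let $\mathbb E_u$ denote integration over the coordinate $w_u$. For $U\subset\{1,\dots,d\}$, let

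$$
\Pi_U=\prod_{u\in U}(I-\mathbb E_u)\prod_{u\notin U}\mathbb E_u
$$

be the Hoeffding projection. These orthogonal projections have mutually orthogonal ranges and sum to the identity.

## 6 Core of the proof: almost orthonormality

This section proves Theorem 3.2.

### Step 1: Nodes of small degree

**Lemma 6.1.** *For both choices of $\Phi$, every tuple $\mathbf e$ and every node $u$, the following holds.*

1. *If $\deg_{\mathbf e}(u)=0$, then $\varphi_{\mathbf e}$ does not depend on $w_u$.*
2. *If $\deg_{\mathbf e}(u)=1$, then $\varphi_{\mathbf e}$ is affine in $w_u$.*
3. *If $0<\deg_{\mathbf e}(u)<g$, then $\mathbb E_u\varphi_{\mathbf e}=0$.*

*Proof.* Fix $b$ with $\|b\|<c_0/4$. Form $b^\varepsilon$ by multiplying $b_u$ and all $b_{uj}$, $j\ne u$, by $\varepsilon$, and $b_{uu}$ by $\varepsilon^2$. The coefficient of $\varepsilon^s$ in $\Phi(b^\varepsilon)$ collects exactly the terms in which $u$ has degree $s$. Since $b$ is arbitrary, it suffices to prove that:

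- $\Phi(b^0)$ does not depend on $w_u$;
- the coefficient of $\varepsilon$ in $\Phi(b^\varepsilon)$ is affine in $w_u$;
- the following expansion holds:
$$
\mathbb E_u\Phi(b^\varepsilon)=\Phi(b^0)+O(\varepsilon^g). \tag{12}
$$

All functions below are holomorphic in $\varepsilon$ near zero. The notation $O(\varepsilon^s)$ means that the Taylor coefficients of order less than $s$ vanish. These coefficients can be computed pointwise in $w$, because the exponential series converges both pointwise and in $L^2$.

Write $\lambda^\varepsilon=\lambda(b^\varepsilon)$ and $\lambda^{\star\varepsilon}=\lambda^\star(b^\varepsilon)$. A subscript "$-$" restricts a vector to the indices that do not involve $u$. A superscript "$-$" denotes an object built on the other $d-1$ nodes, to which Lemma 3.1 applies with the same $c_0$.

*Order zero.* Suppose that all coordinates of $\lambda$ involving $u$ vanish. Then $\rho_\lambda=\rho^-_{\lambda_-}$ and $m(\lambda)=(m^-(\lambda_-),0)$. By the uniqueness that follows from (4), the coordinates of $\lambda^0$ involving $u$ vanish. The same argument, with (6), applies to $\lambda^{\star0}$. Hence $\Phi(b^0)$ does not depend on $w_u$. Moreover, the coordinates of $\lambda^\varepsilon$ and $\lambda^{\star\varepsilon}$ involving $u$ are $O(\varepsilon)$.

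*Order one.* Decompose

$$
\lambda^\varepsilon\cdot\tau=\lambda^\varepsilon_-\cdot\tau_-+w_u\,\ell+\lambda^\varepsilon_{uu}h(w_u),\qquad \ell=\lambda^\varepsilon_u+\sum_{j\ne u}\lambda^\varepsilon_{uj}w_j=O(\varepsilon).
$$

The loop term is absent for a two-point prior. Otherwise, since $h$ has norm one and is orthogonal to $1$ and $w_u$, we have

$$
m_{uu}(\lambda^\varepsilon)=\lambda^\varepsilon_{uu}+O(\varepsilon^2).
$$

The left side equals $\varepsilon^2b_{uu}$, so $\lambda^\varepsilon_{uu}=O(\varepsilon^2)$. Likewise, $m'_{uu}(\lambda^{\star\varepsilon})=0$ gives $\lambda^{\star\varepsilon}_{uu}=O(\varepsilon^2)$. In both cases, the coefficient of $\varepsilon$ in $\Phi(b^\varepsilon)$ is therefore affine in $w_u$.

*Integrating out $w_u$.* Using $\mathbb E h(w_u)=\mathbb E[w_uh(w_u)]=0$, we obtain

$$
\mathbb E_u\exp\big(w_u\ell+\lambda^\varepsilon_{uu}h(w_u)\big)=1+\frac{\ell^2}2+\nu_3\frac{\ell^3}6+O(\varepsilon^4)=e^{\ell^2/2}+O(\varepsilon^g).
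$$

The function $\ell^2/2$ is quadratic in the other coordinates. It can thus be written as a constant plus $\zeta\cdot\tau_-$, where $\zeta=O(\varepsilon^2)$ and

$$
\zeta_{ij}=\lambda^\varepsilon_{ui}\lambda^\varepsilon_{uj}\qquad\text{for every edge }ij\text{ not involving }u. \tag{13}
$$

After normalization,

$$
\mathbb E_u\,\rho_{\lambda^\varepsilon}=\rho^-_{\lambda_-^\varepsilon+\zeta}+O(\varepsilon^g). \tag{14}
$$

The same computation under $\nu'$ gives a vector $\zeta^\star$ such that

$$
\mathbb E_u\,\rho'_{\lambda^{\star\varepsilon}}=\rho'^{\,-}_{\lambda_-^{\star\varepsilon}+\zeta^\star}+O(\varepsilon^g). \tag{15}
$$

The vectors $\lambda^\varepsilon$ and $\lambda^{\star\varepsilon}$ agree on edges. Formula (13) does not involve the prior, so $\zeta$ and $\zeta^\star$ also agree on edges.

*Conclusion for the first map.* Multiply (14) by $\tau_-$ and integrate. This gives

$$
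m^-(\lambda_-^\varepsilon+\zeta)=b_-+O(\varepsilon^g)=m^-(\lambda^0_-)+O(\varepsilon^g).
$$

By (4) with $\mathcal F=\emptyset$,

$$
\lambda^\varepsilon_-+\zeta=\lambda^0_-+O(\varepsilon^g). \tag{16}
$$

Substituting this in (14) proves (12).

*Conclusion for the second map.* We compare $\lambda_-^{\star\varepsilon}+\zeta^\star$ with $\lambda_-^{\star0}$. By (16), their edge coordinates differ by $O(\varepsilon^g)$. Now let $e\in\mathcal E_1'$ not involve $u$. By (6) and (15),

$$
m'^{\,-}_e(\lambda_-^{\star\varepsilon}+\zeta^\star)=O(\varepsilon^g),\qquad m'^{\,-}_e(\lambda_-^{\star0})=0 .
$$

Inequality (4), with $\mathcal F$ the set of edges, gives $\lambda_-^{\star\varepsilon}+\zeta^\star=\lambda_-^{\star0}+O(\varepsilon^g)$. Substituting this in (15) proves (12). ∎

### Step 2: From graph counting to operator norms

**Lemma 6.2.** *For both choices of $\Phi$ and every $k\ge2$,*

$$
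\|\Phi_k\|_{op}\le\big(Ck\,d^{\beta/2}\big)^{k-1}.
$$

*Proof.* Cauchy's estimate on complex lines gives $\|\Phi_kb^{\otimes k}\|_{L^2}\le(4\|b\|/c_0)^k$ for all $b$. Let $s_1,\dots,s_k$ be independent uniform signs, and let $\mathbf 1_e$ be the coordinate vectors of $\mathbb R^{\mathcal E}$. The polarization identity reads

$$
\varphi_{\mathbf e}=\frac1{k!}\,\mathbb E_s\Big[s_1\cdots s_k\ \Phi_k\big(s_1\mathbf 1_{e_1}+\dots+s_k\mathbf 1_{e_k}\big)^{\otimes k}\Big].
$$

Hence $\|\varphi_{\mathbf e}\|_{L^2}\le(4k/c_0)^k/k!\le C^k$.

Fix $U$, and consider a tuple $\mathbf e\in\mathcal E^k$ such that $\Pi_U\varphi_{\mathbf e}\ne0$. The set $U$ is nonempty because $\varphi_{\mathbf e}$ is centered. By Lemma 6.1, we have $U\subset V(\mathbf e)$, and every node of $V(\mathbf e)\setminus U$ has degree at least $g$.

The degrees of the nodes of $U$ sum to at least two. Otherwise, $U=\{u\}$ with $\deg_{\mathbf e}(u)=1$, and Lemma 6.1 gives $\Pi_U\varphi_{\mathbf e}=\mathbb E[w_u\varphi_{\mathbf e}]\,w_u$. But $\mathbb E[w_u\Phi(b)]$ equals $b_u$ for the first map and $0$ for the second. It has no term of order $k\ge2$, which is a contradiction.

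Counting degrees now yields

$$
|V(\mathbf e)\setminus U|\le\frac{2k-2}{g}=\beta(k-1).
$$

Given $U$, there are therefore at most $(2d)^{\beta(k-1)}$ choices for $V(\mathbf e)$. This set has at most $2k$ nodes, and so supports at most $\binom{2k}2+4k\le4k^2$ indices. Thus the number of tuples with $\Pi_U\varphi_{\mathbf e}\neq0$ is at most

$$
N_k=(2d)^{\beta(k-1)}(2k)^{2k}.
$$

For any tensor $(v_{\mathbf e})$, the Cauchy–Schwarz inequality gives

$$
\|\Phi_kv\|^2=\sum_U\Big\|\sum_{\mathbf e}v_{\mathbf e}\,\Pi_U\varphi_{\mathbf e}\Big\|^2
\le N_k\sum_{\mathbf e}v_{\mathbf e}^2\sum_U\|\Pi_U\varphi_{\mathbf e}\|^2\le N_k\,C^{2k}\|v\|^2 .
$$

The lemma follows, since $k\le2(k-1)$ and $k^k\le(2k)^{k-1}$. ∎

### Step 3: From one neuron to the network

Let $Q$ denote $\sum_Ga_G\Psi_G$ for the first map, and $\sum_Ga_G\Psi^\star_G$ for the second.

For $|G|=k$, let $v_G$ be the sum of the $k!/G!$ coordinate tensors indexed by the orderings of $G$, normalized to have norm one. These tensors are orthonormal, and

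$$
b^{\otimes k}=\sum_{|G|=k}(k!/G!)^{1/2}\,b^Gv_G .
$$

Put $a^{(k)}=\sum_{|G|=k}a_Gv_G$, so that $\sum_{k\le D}\|a^{(k)}\|^2=\|a\|^2$.

In (5) and (7), write each factor as $1+(\Phi(b)-1)$ and expand the product. We obtain

$$
Q=\sum_{j=0}^D\Big(\frac{j!}{r^j}\Big)^{1/2}\sum_{l_1<\dots<l_j}F_j\big(w^{(l_1)},\dots,w^{(l_j)}\big),
$$

where $F_0=a^{(0)}$ and, for $j\geq1$,

$$
F_j=\sum_{s=0}^{D-j}M_{j,s}\,a^{(j+s)},\qquad
M_{j,s}=\Big(\frac{(j+s)!}{j!\,r^s}\Big)^{1/2}\sum_{\substack{k_1+\dots+k_j=j+s\\ k_1,\dots,k_j\ge1}}\Phi_{k_1}\otimes\dots\otimes\Phi_{k_j}.
$$

Each $F_j$ is centered in each of its arguments, and the neurons are independent. The terms of $Q$ are therefore orthogonal. Since $1-D^2/r\le\binom rjj!/r^j\le1$ for $j\le D$,

$$
\Big(1-\frac{D^2}r\Big)\sum_j\|F_j\|^2\ \le\ \mathbb E[Q^2]\ \le\ \sum_j\|F_j\|^2 . \tag{17}
$$

We have $M_{j,0}=\Phi_1^{\otimes j}$. For $s\ge1$, the sum defining $M_{j,s}$ has $\binom{j+s-1}{s}\le D^s$ terms. By Lemma 6.2 and $\|\Phi_1\|_{op}\le1$, each term has operator norm at most $(CDd^{\beta/2})^s$. The prefactor is at most $(D/r)^{s/2}$. Hence

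$$
\|M_{j,s}\|_{op}\le(C\delta)^s .
$$

When $C\delta\le1/2$, the triangle inequality over $s$ gives

$$
\Big(\sum_j\big\|F_j-\Phi_1^{\otimes j}a^{(j)}\big\|^2\Big)^{1/2}\le\sum_{s\ge1}(C\delta)^s\,\|a\|\le2C\delta\,\|a\|. \tag{18}
$$

The quantity $\sum_j\|\Phi_1^{\otimes j}a^{(j)}\|^2$ equals $\|a\|^2$ for the first map, and is at most $\|a\|^2$ for the second. Since $D^2/r\le\delta^2$, inequalities (17) and (18) prove Theorem 3.2. ∎

## 7 Discussion

### 7.1 Other models

Model (3) includes matrix sensing with any design, matrix completion with any observation pattern, and denoising with correlated or non-Gaussian noise. It also includes measurements of an asymmetric product $W_1W_2^\top$ whose factors have the same prior, since this product is a block of $S$.

The freedom in the law of the noise allows a non-constant second layer. Suppose that the output weights are fixed and take $J$ values, each shared by at least $r_0$ neurons. Reveal the side information of each of the $J$ groups, and change the prior one group at a time. At each step, the contributions of the other groups to the labels and to the target are part of $(\xi_0,\dots,\xi_n)$. Their side information consists of further measurements with $A_\mu=0$. By Theorem 4.1, the LD errors under two priors then agree up to a factor $(1+C\delta)^J$, where $\delta$ is computed with $r_0$ in place of $r$.

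### 7.2 Sharpness and limitations

- For priors with zero third moment, universality holds down to $r=d^{1/2+\epsilon}$. We do not expect a smaller exponent. Below the scale $r=\sqrt d$, a spectral method finds a binary vector planted in a random $r$-dimensional subspace of $\mathbb R^d$ [12]. In contrast, the power $D^5$ is probably not optimal.
- Theorem 4.1 is two-sided, but Theorem 4.2 is only a lower bound. We do not prove that LD polynomials attain $\mathcal R_\gamma$. For Gaussian inputs, this is suggested by the behavior of GAMP-RIE [13].
- The results concern polynomial estimators under the square loss. They are evidence of hardness for general algorithms, not a proof of it. This interpretation also requires noise, since lattice methods can bypass LD bounds in noiseless discrete problems [25].
- The proof uses that the observations are linear in $S$. Other activations and nonlinear output channels are not covered.

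## References

1. J. Barbier, F. Camilli, J. Ko and K. Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974, 2024.
2. J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore and R. Skerk. Optimal generalisation and learning transition in extensive-width shallow neural networks near interpolation. arXiv:2501.18530, 2025.
3. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.
4. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.
5. A. Carpentier, S. M. Giancola, C. Giraud and N. Verzelen. Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353, 2025.
6. A. Carpentier and N. Verzelen. Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023, 2026.
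7. V. Sessak and R. Monasson. Small-correlation expansions for the inverse Ising problem. *Journal of Physics A*, 42:055001, 2009.
8. L. Defilippis, F. Krzakala, B. Loureiro and A. Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896, 2026.
9. N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217–288, 2011.
10. S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.
11. J. M. Luttinger and J. C. Ward. Ground-state energy of a many-fermion system. II. *Physical Review*, 118:1417–1427, 1960.
12. C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
13. A. Maillard, E. Troiani, S. Martin, F. Krzakala and L. Zdeborová. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. *NeurIPS*, 37:82085–82132, 2024.
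14. A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403, 2008.
15. A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probability Theory and Related Fields*, 191:181–233, 2025.
16. C. N. Morris. Natural exponential families with quadratic variance functions. *Annals of Statistics*, 10:65–80, 1982.
17. D. T. Nguyen, Y. M. Lu and S. Sen. Quantitative universality of approximate message passing for rank-one quadratic sensing. arXiv:2610.05327, 2026.
18. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.
19. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.
20. T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50:1833–1858, 2022.
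21. G. Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. *Journal of Statistical Physics*, 191:139, 2024.
22. Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 891–902, 2025.
23. A. S. Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748, 2025.
24. Y. Xu, A. Maillard, L. Zdeborová and F. Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. *COLT*, PMLR 291:5757–5823, 2025.
25. I. Zadik, M. J. Song, A. S. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.
26. S. Zhou, J. Barbier and S. Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779, 2026.

## Appendix A. Proof of Lemma 3.1

The Hanson–Wright inequality [18] states that, for $w\sim\nu^{\otimes d}$ and any real matrix $A$,

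$$
\mathbb P\big(|w^\top Aw-\operatorname{Tr}A|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|A\|_F^2},\frac t{\|A\|_{op}}\Big\}\Big).
$$

The real and imaginary parts of $\lambda\cdot\tau$ are each the sum of a centered quadratic form and a linear form. Their coefficients have Euclidean norm at most $C\|\lambda\|$, and the linear forms are sub-Gaussian. Hence, uniformly in $d$,

$$
\mathbb P\big(|\lambda\cdot\tau|>t\|\lambda\|\big)\le Ce^{-ct}.
$$

There is therefore $c_1\in(0,1]$ such that, for $\|\lambda\|\le c_1$, the series $\sum_j(\lambda\cdot\tau)^j/j!$ converges uniformly in $L^2$, and

$$
\|e^{\lambda\cdot\tau}-1\|_{L^2}^2\le\mathbb E\,e^{2|\lambda\cdot\tau|}-1\le\tfrac14 .
$$

In particular, $|\mathbb Ee^{\lambda\cdot\tau}-1|\le1/2$. So $K$ and $\rho_\lambda$ are holomorphic, and

$$
\|\rho_\lambda-1\|_{L^2}=\frac{\|e^{\lambda\cdot\tau}-\mathbb Ee^{\lambda\cdot\tau}\|_{L^2}}{|\mathbb Ee^{\lambda\cdot\tau}|}\le1 .
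$$

This proves the first statement for any $c_0<c_1$.

Since $\tau$ is centered and orthonormal, $m(0)=0$ and the differential of $m$ at zero is the identity. Bessel's inequality gives $\|m(\lambda)\|\le1$. By Cauchy's estimate on bidiscs of radius $c_1/4$, the second differential of $m$ has norm at most $16/c_1^2$ for $\|\lambda\|\le c_1/2$.

Take $c_0=c_1^2/32$. Then $\lambda\mapsto m(\lambda)-\lambda$ is $\frac12$-Lipschitz on the ball of radius $c_0$. So is $\lambda\mapsto H_{\mathcal F}(\lambda)-\lambda$, which is a coordinate projection of it. This gives (4).

For $\|v\|<c_0/2$, the map $\lambda\mapsto v-(H_{\mathcal F}(\lambda)-\lambda)$ is a contraction of the ball into itself. Its fixed point is $H_{\mathcal F}^{-1}(v)$, which has norm at most $2\|v\|$ by (4). The inverse function theorem gives holomorphy and the expansion at zero. ∎

## Appendix B. Proof of Theorem 4.2

In this appendix the teacher is Gaussian, and constants may depend on $B$. Write $\mathcal D_j=(x_\mu,y_\mu)_{1\le\mu\le j}$ and $N=n+L$. We use standard properties of the mutual information $I$, for which see [4].

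**Lemma B.1.** $I(Z;\mathcal D_N)\le Cd\log(2+Nd/\sigma^2)$.

*Proof.* Multiply $W$ on the right by a fixed orthogonal matrix whose first column is $(1,\dots,1)/\sqrt r$. This preserves both $S$ and the law of $W$. Write the resulting matrix as $(\bar w,\widetilde W)$, where $\bar w$ is its first column.

Let $\Delta\in\mathbb R^d$ list the norms of the rows of $\widetilde W$, and let $\Gamma$ be the Gram matrix of its normalized rows. With $\circ$ the entrywise product,

$$
S=\bar w\bar w^\top+\Gamma\circ(\Delta\Delta^\top). \tag{19}
$$

The vector $Z$ is a function of $X=(\bar w,\Delta)\in\mathbb R^{2d}$, and $X$ is independent of $\Gamma$ and of the inputs. We have $\mathbb E\|X\|^2=dr$. By the Gaussian Poincaré inequality, each coordinate of $X$ has variance at most one.

Let $\tilde X$ be $X$ plus independent $\mathcal N(0,t^2I)$ noise, with $0<t\le1$. Then $I(X;\tilde X)\le d\log(1+t^{-2})$. Define $\tilde S$ by (19), with $\tilde X$ in place of $X$. Since $|\Gamma_{ij}|\le1$,

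$$
\|S-\tilde S\|_F\le\|X-\tilde X\|\big(\|X\|+\|\tilde X\|\big),
\qquad\text{so that}\qquad
\mathbb E\|S-\tilde S\|_F^2\le Ct^2d^2r .
$$

By the chain rule,

$$
I(Z;\mathcal D_N)\le I(X;\tilde X)+I\big(X;y_1,\dots,y_N\mid\tilde X,\Gamma,x_1,\dots,x_N\big).
$$

The last term is at most the expected Kullback–Leibler divergence between the Gaussian laws of the labels under $S$ and under $\tilde S$. This divergence is

$$
\frac N{2\sigma^2}\cdot\frac{\mathbb E\big[(x_0^\top(S-\tilde S)x_0)^2\big]}{2r}\le\frac{CNt^2d^2}{\sigma^2}.
$$

Choosing $t^{-2}=1+Nd/\sigma^2$ concludes the proof. ∎

We now use a chain-rule argument of the type found in [14]. Since

$$
I(Z;\mathcal D_N)=\sum_{j=0}^{N-1}I(Z;y_{j+1}\mid\mathcal D_j,x_{j+1}),
$$

there is an index $j\in\{n,\dots,N-1\}$ whose term $\iota$ is at most $I(Z;\mathcal D_N)/L$.

Let $p_0$ be the conditional density of $y_{j+1}$ given $(\mathcal D_j,x_{j+1})$, and let $p_1$ be its conditional density when $Z$ is also given. Their means $\hat f_0$ and $\hat f_1$ are the two Bayes predictors at the test point $x_{j+1}$. Therefore

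$$
\mathcal R_\gamma(j)-\mathcal R^Z_\gamma(j)=\mathbb E\big[(\hat f_1-\hat f_0)^2\big].
$$

Put $\mathsf h=\int(\sqrt{p_1}-\sqrt{p_0})^2$. Since $\mathsf h\le\min\{2,\mathrm{KL}(p_1\|p_0)\}$, we have $\mathbb E[\mathsf h^2]\le2\iota$. The Cauchy–Schwarz inequality gives

$$
(\hat f_1-\hat f_0)^2\le2\,\mathsf h\int y^2\,(p_0+p_1)(y)\,dy .
$$

Given $x$, the variable $f_W(x)$ has the law of $\|x\|^2(\chi^2_r-r)/\sqrt{2r}$. Hence $\mathbb E[y_{j+1}^4]\le C(1+\sigma^2)^2$. A second application of Cauchy–Schwarz, with Jensen's inequality, yields

$$
\mathcal R_\gamma(j)-\mathcal R^Z_\gamma(j)\le4\sqrt{2\iota}\ \mathbb E[y_{j+1}^4]^{1/2}\le C(1+\sigma^2)\sqrt\iota .
$$

Bayes risks are non-increasing in the sample size, so

$$
\mathcal R^Z_\gamma(n)\ \ge\ \mathcal R^Z_\gamma(j)\ \ge\ \mathcal R_\gamma(N)-C(1+\sigma^2)\sqrt\iota .
$$

Combine this with (11), Lemma B.1 and the bound $\mathcal R^Z_\gamma(n)\le\mathbb E\|x_0\|^4\le\sqrt B$. This proves the first statement of the theorem.

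For the other two, take $L=\lceil d^{3/2}\rceil$. When $r\asymp d$, we have $\delta\to0$ as soon as $D=o(d^{(1-\beta)/5})$. ∎

## Appendix C. Proof of Theorem 4.3

Here constants may depend on $(\alpha,\kappa)$, and $d$ is large.

### C.1 Lower bound for polynomials

The binary prior has zero third moment, so $\delta\to0$. By (11), it suffices to bound $\mathcal R_\gamma^Z(n)$ from below.

For a symmetric matrix $E$ and $x_0\sim\mathcal N(0,I/d)$, we have $\mathbb E[(x_0^\top Ex_0)^2]\ge2\|E\|_F^2/d^2$. Writing $\hat S$ for the posterior mean of $S$ given the examples and $Z$, we get

$$
\mathcal R^Z_\gamma(n)\ \ge\ \frac{\mathbb E\|S-\hat S\|_F^2}{rd^2}. \tag{20}
$$

The right side can only decrease if the learner receives more information.

**Reduction to a full-rank Wishart matrix.** Choose $\kappa'$ with $\sqrt{2\alpha}<\kappa'<\min(\kappa,1)$, and let $q=\lfloor\kappa'd\rfloor$. Rotate $W$ as in the proof of Lemma B.1. Let $V$ consist of the last $q$ columns of the rotated matrix. These do not include $\bar w$, since $q\le r-1$.

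Put $M=V^\top V$ and $O=VM^{-1/2}$. Then $VV^\top=OMO^\top$, and $O$ is independent of $M$. The matrix $M$ has the Wishart density

$$
p(M)\propto(\det M)^{(d-q-1)/2}\,e^{-\operatorname{Tr}M/2}\,\mathbf 1\{M\succ0\}.
$$

Reveal $O$, the other $r-q$ columns and the label noise. Conditionally on these and on the inputs, the labels and $Z$ amount to $n+d$ fixed linear functionals of $M$. Moreover, $\|S-\hat S\|_F=\|M-\hat M\|_F$ for the corresponding posterior means.

**A van Trees argument [19].** Let $E$ be a symmetric $q\times q$ matrix with $\|E\|_F=1$, on which all these functionals vanish. Then $\hat M$ is constant along lines of direction $E$. The density $p$ is twice continuously differentiable and decays exponentially. Integration by parts along these lines gives

$$
\mathbb E\big[\operatorname{Tr}\big(E(M-\hat M)\big)\,\partial_E\log p(M)\big]=-1
$$

and

$$
\mathbb E\big[(\partial_E\log p)^2\big]=\frac{d-q-1}2\,\mathbb E\operatorname{Tr}(M^{-1}EM^{-1}E)\le\frac d2\,\mathbb E\|M^{-1}\|_{op}^2 .
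$$

By [9, Proposition 10.4], for $d-q\ge4$ and $t\ge1$,

$$
\mathbb P\Big(\|M^{-1}\|_{op}^{1/2}\ge\frac{e\sqrt d}{d-q+1}\,t\Big)\le t^{-(d-q)} .
$$

Since $d-q\ge(1-\kappa')d$, this implies $\mathbb E\|M^{-1}\|_{op}^2\le C/d^2$. The Cauchy–Schwarz inequality then gives

$$
\mathbb E\Big[\big(\operatorname{Tr}E(M-\hat M)\big)^2\Big]\ge cd .
$$

The admissible directions $E$ span a space of dimension at least $q(q+1)/2-n-d\ge cd^2$. Summing over an orthonormal basis of this space yields $\mathbb E\|M-\hat M\|_F^2\ge cd^3$. By (20), $\mathcal R_\gamma^Z(n)\ge c$, uniformly in $\sigma$.

### C.2 Upper bound for unrestricted learners

Let $\hat W$ minimize the empirical square loss over $\{-1,1\}^{d\times r}$. For a function $\psi$, write

$$
\|\psi\|^2=\mathbb E_{x_0}[\psi(x_0)^2],\qquad \|\psi\|_n^2=\frac1n\sum_{\mu=1}^n\psi(x_\mu)^2 .
$$

The definition of $\hat W$ and the triangle inequality give $\mathbb E\|f_{\hat W}-f_W\|_n^2\le4\sigma^2$.

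The Carbery–Wright inequality [3] states that a nonzero polynomial $\psi$ of degree at most two in a Gaussian vector satisfies

$$
\mathbb P\big(|\psi(x_0)|\le t\|\psi\|\big)\le C_0\sqrt t,
$$

where $C_0$ is an absolute constant. If $\|\psi\|_n^2<t^2\|\psi\|^2/2$, then at least $n/2$ inputs satisfy $|\psi(x_\mu)|\le t\|\psi\|$. When $C_0\sqrt t\le1$, this has probability at most $2^n(C_0\sqrt t)^{n/2}$.

Condition on $W$, and take a union bound over the at most $2^{dr}$ functions $\psi=f_{W'}-f_W$ with $W'$ binary. Since $dr\le2\kappa n/\alpha$, we can choose $t=t(\alpha,\kappa)>0$ so that, with probability at least $1-e^{-n}$, all of them satisfy

$$
\|\psi\|^2\le2t^{-2}\|\psi\|_n^2 .
$$

On the complementary event, we use the deterministic bound $\|\psi\|^2\le Crd^2$. Therefore

$$
\mathcal R_\nu(n)\le\mathbb E\|f_{\hat W}-f_W\|^2\le\frac{8\sigma^2}{t^2}+Crd^2e^{-n},
$$

and the last term tends to zero. ∎
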